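# ESTIMATING THE RECIPROCAL OF THE DENSITY QUANTILE FUNCTION FROM REGRESSION DATA: MINIMAX RATES AND A COMPUTATIONAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear model with $n$ observations, $d\le n/2$ centred Gaussian regressors, and independent errors with bounded second moment and a density that is Hölder of order $s$ on the line. We find, up to constants, the minimax rate in probability for estimating the reciprocal of the error density at a quantile where it is bounded below. For $s\ge 1/2$ this rate is attained in polynomial time. For $s<1/2$ and $d=\lfloor n^\alpha\rfloor$, $0<\alpha<1$ (parameters rational), no polynomial time estimator attains even its exponent, provided the continuous learning with errors problem is hard. Under the same proviso there is a gap for the error distribution function when the density is merely bounded: the minimax rate is $n^{-1/2}+(d/n)^{3/4}$ up to logarithms, but the exponent of $(d/n)^{1/2}$ cannot be improved in polynomial time.

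*AMS 2020 Subject Classification:* 62G05, 62G20, 62J05, 68Q17.

*Keywords:* density quantile function, sparsity function, residuals, deconvolution, minimax rate, learning with errors.

## 1. Introduction

The standard error of a sample quantile is proportional to $\theta=1/f(\xi_p)$, the reciprocal of the density quantile function of Parzen (1979). Babu (1986) estimated $\theta$ by a linear combination of order statistics. He obtained the rate $n^{-s/(2s+1)}$ when $f$ has $s\ge1$ continuous derivatives near $\xi_p$, which matches the optimal rate of Stone (1980) for a density at a point. See also Falk (1986), Hall and Sheather (1988) and Jacobsen and Neumeyer (2026).

The same number governs the standard errors of regression quantiles (Koenker and Bassett, 1978). There $f$ is the density of errors that are not observed. With a fixed number $d$ of regressors and a smooth $f$, residuals can be used instead (Welsh, 1987). For growing $d$, Portnoy (1986) and Mammen (1996) showed that the empirical distribution of the residuals is systematically distorted. El Karoui and Purdom (2018) proposed deconvolving it when $d$ is proportional to $n$. These papers study particular procedures. We ask what the best procedure can achieve, and whether it can be computed.

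We answer both questions for centred Gaussian regressors and errors with bounded second moment. Let $s$ be the Hölder order of $f$ and let $F$ be the error distribution function. For $d=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, the rates in probability are as follows, logarithms being ignored.

| Target | Minimax rate | Polynomial time |
|---|---|---|
| $\theta$, $s\ge1/2$ | $n^{-s/(2s+1)}+(d/n)^{s/2}$ | the same |
| $\theta$, $s<1/2$ | $n^{-s/2}+(d/n)^{s/(2s+1)}$ | $(d/n)^{s/2}$ |
| $F$, $f$ bounded | $n^{-1/2}+(d/n)^{3/4}$ | $(d/n)^{1/2}$ |

The middle column is unconditional, and for $\theta$ we determine the logarithms too. The rates in the last column are attained. Their optimality in the last two rows, proved for rational parameters, assumes the hardness of continuous learning with errors. By Bruna, Regev, Song and Tang (2021), this holds unless standard worst-case lattice problems have polynomial time quantum algorithms. So a computational barrier is present in the ordinary linear model, with $d$ much smaller than $n$ and with neither sparse coefficients nor contamination.

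To see where the rates come from, note that the residual at a trial coefficient $b$ is the error plus independent normal noise. For least squares this noise has standard deviation about $(d/n)^{1/2}$, and deconvolution recovers $f$ only slightly below that scale. However, a bump in $f$ of width $h$ and height $h^s$ carries information of order $nh^{2s+1}$. When this exceeds $d\log(n/d)$, the bump can be found by searching over all $b$. For $s<1/2$ the search reaches polynomially finer scales than least squares does.

The lower bounds that involve $d$, statistical and computational, come from one device. It converts regression modulo 1 into ordinary regression with independent errors. It combines a Gaussian decomposition used by Brakerski and Döttling (2020) with a rounding step in the spirit of Peikert (2010).

The use of reductions to separate minimax from computable rates follows Berthet and Rigollet (2013). Continuous learning with errors has been applied to mixtures and to nonlinear or misspecified regression by Bruna et al. (2021), Song, Zadik and Bruna (2021), Gupte, Vafa and Vaikuntanathan (2022) and Diakonikolas, Kane and Ren (2023). The nearest result we know for the linear model with independent errors is that of Diakonikolas, Gao, Kane, Lafferty and Pensia (2025). It concerns statistical query algorithms for the coefficients when the errors have an atom.

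## 2. Preliminaries

We observe $(X_i,Y_i)$, $1\le i\le n$, where
$$Y_i=X_i'\beta+\varepsilon_i. \tag{1}$$
The $X_i$ are $N(0,\Sigma)$ in $\mathbb R^d$, $1\le d\le n/2$, the $\varepsilon_i$ have density $f$, and all these variables are independent. The vector $\beta\in\mathbb R^d$, the nonsingular matrix $\Sigma$ and $f$ are unknown. The errors need not be centred. Fix $0<p<1$ and put $\xi_p=F^{-1}(p)$ and $\theta=\theta(f)=1/f(\xi_p)$.

Write $\|\cdot\|$ for the supremum norm on the line. Let $\mathcal F_0$ be the class of densities with $\|f\|\le M$ and $\int x^2f\le M$. For $s>0$, let $j$ be the largest integer smaller than $s$. Let $\mathcal F_s$ consist of the $f\in\mathcal F_0$ with
$$f(\xi_p)\ge 1/M,\qquad \max_{i\le j}\|f^{(i)}\|\le M,\qquad |f^{(j)}(x)-f^{(j)}(y)|\le M|x-y|^{s-j}\ \text{ for all }x,y .$$

Throughout, $M\ge M_0(s,p)$ and $n\ge n_0(s,p,M)$. The notation $a\ll b$ means $|a|\le Cb$ with $C$ depending only on $s,p,M$, and $a\asymp b$ means $a\ll b\ll a$. All $O_p$ terms are uniform in $d,\beta,\Sigma$ and $f$. For $f\in\mathcal F_s$, $s>0$, we have $f\ge1/(2M)$ on a neighbourhood of $\xi_p$ of fixed size. Hence
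$$|x-\xi_p|\ll|F(x)-p|\quad\text{whenever the right side is small enough.} \tag{2}$$

An estimator $T$ of $\theta$ has *accuracy* $r$ on a class if $P(|T-\theta|\le r)\ge3/4$ for all $\beta$, $\Sigma$ and all $f$ in the class. For estimators of $F$ we use $\|T-F\|$. Let $\rho_s(n,d)$ be the infimum of the accuracies for $\theta$ on $\mathcal F_s$, and $\rho^*(n,d)$ that for $F$ on $\mathcal F_0$. Put
$$t=d/n,\qquad \gamma=t\log(1/t),\qquad D=d\,t^{\max(s-1/2,\,0)},\qquad \ell=\log(e+D).$$
Note that $t/\ell\to0$ uniformly in $d$, since $\ell\gg\log n$ when $t\ge1/\log n$.

Let $f_\delta$ and $F_\delta$ denote the convolutions of $f$ and $F$ with $N(0,\delta^2)$. For fixed $b$, the residual $Y_i-X_i'b$ has density $f_{\delta(b)}$, where $\delta(b)^2=(b-\beta)'\Sigma(b-\beta)$. Take three disjoint blocks of observations, the first of size $n_1=\lfloor2n/3\rfloor$ and the others of size $\lfloor n/6\rfloor$.

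The first estimator uses a deconvolution kernel, as in Stefanski and Carroll (1990). Let $\hat\beta$ be the least squares estimator from the first block and RSS its residual sum of squares. Put $\hat\delta^2=d\,\mathrm{RSS}/(n_1-d)^2$. Fix a kernel $K$ whose Fourier transform $K^{\rm ft}$ is a standard smooth even cutoff, supported in $[-1,1]$ and equal to 1 near 0. For $h>0$ write $K_h=h^{-1}K(\cdot/h)$, and define $L$ by
$$L^{\rm ft}(\omega)=K^{\rm ft}(\omega)e^{\lambda\omega^2/2},\qquad \lambda=\hat\delta^2/h^2 .$$
Let $G_2,G_3$ be the empirical distribution functions of $Y_i-X_i'\hat\beta$ in the second and third blocks. Put
$$\hat F(x)=\int L_h(x-y)G_2(y)\,dy,\qquad \hat f(x)=\int L_h(x-y)\,dG_3(y).$$
Let $\hat\xi$ minimize $|\hat F-p|$ over $\{i/n:|i|\le n^2\}$, and set
$$T_1=1/\max\{\hat f(\hat\xi),1/M\}.$$
If $\lambda>\log n$ we simply set $T_1=1$. For the bandwidth used below, $T_1$ can be computed in polynomial time.

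The second estimator uses a search, related in spirit to the minimum distance method of Manski (1983). For a bounded interval $I$ of length $|I|$, let $P_b(I)$ be the fraction of the first block with $Y_i-X_i'b\in I$. Put
$$\Delta(I)=(\gamma|I|)^{1/2}+\gamma,\qquad S(b)=\sup_{u\in\mathbb R^d}\ \sup_I\frac{|P_{b+u}(I)-P_{b-u}(I)|}{\Delta(I)} .$$
Choose $\tilde\beta$ with $S(\tilde\beta)\le\inf S+1$. As $S$ is semialgebraic in $b$ and the data, the choice can be made measurably. Let $G$ be the empirical distribution function of $Y_i-X_i'\tilde\beta$ in the second block. When $p+w<1$, define the difference quotient (cf. Bloch and Gastwirth, 1968)
$$T_2=\frac{G^{-1}(p+w)-G^{-1}(p)}{w},\qquad w=\gamma^{1/(2s+1)}+n^{-1/2}.$$

For the lower bounds we use regression on the circle. Let $g$ be a probability density on $\mathbb R/\mathbb Z$, regarded as a periodic function, and let $\tau^2=1/(9n)$. Let $\mathcal C(g)$ be the law of $(X_i,Z_i)_{i\le n}$, where
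$$Z_i=X_i'v+e_i\pmod 1,\qquad X_i\sim N(0,I_d),\quad v\sim N(0,\tau^2I_d),\quad e_i\sim g,$$
and the $X_i$, the $e_i$ and $v$ are independent. With $\Phi$ the standard normal distribution function, put
$$f_*(x)=\Phi(x+\tfrac12)-\Phi(x-\tfrac12).$$
The Lemma that closes the paper converts $\mathcal C(g)$ into model (1) with error density $f_*g$, without knowledge of $g$.

The problem $\mathrm{CLWE}_k$ (continuous learning with errors) is as follows. We receive pairs $(x_i,z_i)$, with the $x_i$ independent $N(0,I_k)$. Under the null hypothesis the $z_i$ are independent, uniform on $\mathbb R/\mathbb Z$ and independent of the $x_i$. Under the alternative,
$$z_i=\sqrt k\,x_i'\zeta+\eta_i\pmod 1,$$
where $\zeta$ is a single uniform unit vector and the $\eta_i$ are independent $N(0,1/16)$. A randomized algorithm *solves* the problem if its rejection probability is larger by at least $1/3$ under the alternative. Consider two assumptions.

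**(A)** No polynomial time algorithm solves $\mathrm{CLWE}_k$ for all large $k$.

**(B)** For some $c_0>0$, no algorithm running in time $2^{c_0k}$ solves $\mathrm{CLWE}_k$ for all large $k$.

Bruna et al. (2021) treat any noise width in $(0,1)$ and any frequency at least $2\sqrt k$, the ratio of frequency to width being polynomially bounded. They prove that a polynomial time solution gives polynomial time quantum algorithms for the problems GapSVP and SIVP on all $k$-dimensional lattices, with polynomial approximation factors. In their normalization our width is $\sqrt{2\pi}/4$ and our frequency is $\sqrt{2\pi k}$. So (A) follows from the quantum hardness of these lattice problems. Assumption (B) is stronger and is used only to identify a logarithm.

As usual, real numbers are handled to polynomially many bits. In the hardness statements $p$, $s$ and $\alpha$ are taken rational, so that the reductions can compute with them.

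## 3. Results

**Theorem 1.** *In model* (1), *uniformly in* $1\le d\le n/2$,
$$\rho_s(n,d)\asymp n^{-s/(2s+1)}+\Big(\frac d{n\ell}\Big)^{s/2}\qquad\text{if } s\ge\tfrac12, \tag{3}$$
$$\rho_s(n,d)\asymp n^{-s/2}+\min\Big\{\Big(\frac d{n\ell}\Big)^{s/2},\ \Big(\frac dn\log\frac nd\Big)^{s/(2s+1)}\Big\}\qquad\text{if } 0<s<\tfrac12. \tag{4}$$
*For every* $s>0$ *the estimator* $T_1$, *with a bandwidth depending on* $n,d,s,M$, *has accuracy of the order of the right side of* (3).

**Theorem 2.** *In model* (1), *uniformly in* $1\le d\le n/2$,
$$n^{-1/2}+(d/n)^{3/4}(\log n)^{-1/2}\ll\rho^*(n,d)\ll n^{-1/2}+(d/n)^{3/4}(\log n)^{1/2}.$$
*The polynomial time estimator* $G_2$ *has accuracy* $\ll(d/n)^{1/2}$ *on* $\mathcal F_0$.

**Theorem 3.** *There is a constant* $c>0$ *with the following property. Let* $1\le k<d\le n/2$. *Suppose an estimator of* $\theta$ *has accuracy* $c(d/(nk))^{s/2}$ *on* $\mathcal F_s$, $s>0$, *or an estimator of* $F$ *has accuracy* $c(d/(nk))^{1/2}$ *on* $\mathcal F_0$. *Then* $\mathrm{CLWE}_k$ *can be solved from* $n$ *pairs, by one run of the estimator and* $n^{O(1)}$ *further operations. An estimator of* $F$ *need only be evaluated at two points.*

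**Corollary.** *Let* $d=\lfloor n^\alpha\rfloor$, $0<\alpha<1$ *and* $0<s<1/2$, *with* $\alpha,s,p$ *rational.*

(a) *Assume* (A) *and let* $\epsilon>0$. *No polynomial time estimator of* $\theta$ *has accuracy* $O(n^{-\epsilon}(d/n)^{s/2})$ *on* $\mathcal F_s$. *No polynomial time estimator of* $F$ *has accuracy* $O(n^{-\epsilon}(d/n)^{1/2})$ *on* $\mathcal F_0$. *For small* $\epsilon$, *both accuracies are attained by unrestricted estimators.*

(b) *Assume* (B). *Then* $T_1$ *has accuracy* $O((d/(n\log n))^{s/2})$ *on* $\mathcal F_s$, *and no polynomial time estimator has accuracy of smaller order.*

**Remark.** For $s\ge1/2$, the one-sample rate $n^{-s/(2s+1)}$ survives if and only if $d=O(n^{(2s-1)/(2s+1)})$. For $s<1/2$, the rate $n^{-s/2}$ survives if and only if $d\log n=O(n^{1/2-s})$. Without any smoothness, $F$ can be estimated on $\mathcal F_0$ at rate $n^{-1/2}$ when $\alpha<1/3$, but not when $\alpha>1/3$. Under (A), no polynomial time estimator achieves this for any $\alpha>0$. The lower bounds carry over to the root mean square error by Chebyshev's inequality. The upper bounds are asserted only in probability.

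The proofs rest on seven estimates.

**P1.** Let $f\in\mathcal F_0$ and $\delta=\delta(\hat\beta)$. Then
$$\delta^2+\hat\delta^2=O_p(t),\qquad \hat\delta^2-\delta^2=O_p(d^{1/2}/n).$$

By equivariance we may take $\Sigma=I_d$. Let $\varepsilon$ be the error vector of the first block. The law of the design matrix is invariant under rotations of $\mathbb R^{n_1}$. So the conditional law of $(\delta^2,\mathrm{RSS})/|\varepsilon|^2$ given $\varepsilon$ does not depend on $\varepsilon$, and it can be computed with standard normal errors. In that case $|\varepsilon|^2\sim\chi^2_{n_1}$, $\mathrm{RSS}\sim\chi^2_{n_1-d}$, and $\delta^2$ is distributed as a ratio $\chi^2_d/\chi^2_{n_1-d+1}$ of independent variables. Hence, for every $f$,
$$\delta^2=V(1+O_p(d^{-1/2})),\qquad \hat\delta^2=V(1+O_p(n^{-1/2})),\qquad V=\frac{d\,|\varepsilon|^2}{n_1(n_1-d)} .$$
Markov's inequality gives $V=O_p(t)$.

**P2.** Let $f\in\mathcal F_s$, $s\ge0$, $h\le1$ and $\kappa=(\hat\delta^2-\delta^2)/h^2$. Conditionally on a first block for which $\kappa\ll1$,
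$$\|\hat F-K_h*F\|=O_p(e^\lambda n^{-1/2})+O(|\kappa|h^{\min(s+1,2)}).$$
If $s>0$, then also, for each $x$ and with constants not depending on $x$,
$$\hat f(x)-K_h*f(x)=O_p(e^\lambda(nh)^{-1/2})+O(|\kappa|h^{\min(s,2)}).$$

Indeed, the conditional means of $\hat F$ and $\hat f$ are the convolutions of $F$ and $f$ with $K_h+\kappa H_h$, where
$$H^{\rm ft}(\omega)=K^{\rm ft}(\omega)(e^{\kappa\omega^2/2}-1)/\kappa .$$
The functions $H$ form a bounded set in the Schwartz space and satisfy $\int H=\int xH=0$. Taylor's formula gives the $O$ terms. Next,
$$\|L\|_1+\|L\|_2\ll\|L^{\rm ft}\|_2+\|(L^{\rm ft})'\|_2\ll e^\lambda .$$
The $O_p$ terms follow from $\|G_2-F_\delta\|=O_p(n^{-1/2})$ and $\operatorname{var}\hat f(x)\ll\|L\|_2^2/(nh)$.

**P3.** Let $f\in\mathcal F_0$ and $\tilde\delta=\delta(\tilde\beta)$. Write $F(I)$ for the mass of $I$. With probability at least $0.99$, for all bounded intervals $I$,
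$$P_{\tilde\beta}(I)-F_{\tilde\delta}(I)\ll\Delta(I),\qquad F(I)-F_{2\tilde\delta}(I)\ll\Delta(I).$$

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets picks out at most $e^{n_1x}$ subsets from any $2n_1$ points, where $x\ge1/n_1$. Then with probability at least $0.99$, every set $B$ in the class has empirical frequency within $C((xP(B))^{1/2}+x)$ of $P(B)$, where $C$ is absolute.

Our sets are intersections of two half-spaces of $\mathbb R^{d+1}$, so Sauer's lemma allows $x\ll\gamma$. Their probabilities are at most $M|I|$. Thus
$$P_b(I)-F_{\delta(b)}(I)\ll\Delta(I)\quad\text{for all } b \text{ and } I. \tag{5}$$
This contains the first assertion. Since $\delta(\beta+u)=\delta(\beta-u)$, it also gives $S(\beta)\ll1$, and so $S(\tilde\beta)\ll1$. Take $u=\beta-\tilde\beta$ in the definition of $S(\tilde\beta)$. Then $\delta(\tilde\beta+u)=0$ and $\delta(\tilde\beta-u)=2\tilde\delta$, and (5) gives the second assertion.

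**P4.** For $\delta>0$ there are signed measures $\mu,\nu$, with total variations not depending on $\delta$, such that
$$f-f_\delta=\mu*(f-f_{2\delta}),\qquad \delta^2f_\delta''=\nu*(f-f_{2\delta}). \tag{6}$$
If $f\in\mathcal F_s$, $s>0$, and $\|f-f_{2\delta}\|\le r$ with $r$ small enough, then $\theta(f_\delta)-\theta(f)\ll r$.

For (6), put $y=(\delta\omega)^2/2$. The required Fourier multipliers are
$$\frac{1-e^{-y}}{1-e^{-4y}}\qquad\text{and}\qquad\frac{-2ye^{-y}}{1-e^{-4y}} .$$
As functions of $\delta\omega$, the first is 1 plus a Schwartz function and the second is a Schwartz function. This proves (6).

Under the further hypothesis, (6) gives $\|f-f_\delta\|\ll r$ and $\|f''_\delta\|\ll r/\delta^2$. Also $\delta\ll1$, because $1/M-r\le\|f_{2\delta}\|\le1/\delta$. Apply Landau's inequality $\|U'\|^2\le4\|U\|\,\|U''\|$ to two functions. The first is $f_\delta$. The second is $\bar F_\delta-\bar F$, where $\bar F$ is a primitive of $F$ and $\bar F_\delta$ is its convolution with $N(0,\delta^2)$. By Taylor's formula this difference is bounded by $M\delta^2/2$. We obtain
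$$\|f'_\delta\|\ll r^{1/2}/\delta,\qquad \|F_\delta-F\|\ll r^{1/2}\delta .$$
By (2), $F_\delta^{-1}(p)-\xi_p\ll r^{1/2}\delta$. Therefore
$$f_\delta(F_\delta^{-1}(p))-f(\xi_p)\ll(r^{1/2}/\delta)(r^{1/2}\delta)+r\ll r,$$
and we may take reciprocals.

**P5.** Let $\vartheta$ be the density of $N(0,1/16)$ modulo 1. For an integer $m\ge1$, let $\psi$ be either of
$$\psi_1(x)=\frac1m\sum_{j=m+1}^{2m}\cos2\pi jx,\qquad \psi_2(x)=\vartheta(mx)-1 .$$
Let $\xi_*$ be the $p$th quantile of $f_*$. For $0<a\le1$ put
$$g(x)=1+a\psi(x-\xi_*). \tag{7}$$
There are constants $c_1,c_2>0$ such that the following hold.

(i) The densities $f_*$ and $f_*g$ belong to $\mathcal F_0$. Their masses on $(\xi_*,\xi_*+c_1/m]$ differ by at least $c_2a/m$.

(ii) If $s>0$, $a=m^{-s}$ and $m$ exceeds a constant, then both belong to $\mathcal F_s$, and $|\theta(f_*g)-\theta(f_*)|\ge c_2a$.

In both cases $\psi$ has period 1 and mean zero. Moreover $\psi\ge-1$, $\psi(0)\ge1/2$, $\|\psi^{(i)}\|\le C_im^i$, and $\psi$ has a primitive bounded by $C/m$. As $\sum_{i\in\mathbb Z}f_*(x+i)=1$, the product $f_*g$ is a density. Since $\psi\ge1/4$ on $[0,c_1/m]$, (i) follows.

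For (ii), the Hölder norm of order $s$ of $f_*g$ is bounded independently of $m$. Integration by parts shows that the two distribution functions differ by $O(a/m)$. Hence so do their $p$th quantiles. Since $(f_*g)'\ll1+am$, the value of $f_*g$ at its own $p$th quantile is
$$f_*(\xi_*)(1+a\psi(0))+O(a/m+a^2).$$
This proves (ii).

**P6.** Take $\psi=\psi_1$ in (7), and put $N=na^2/m$ and $A=tm^2$. There is an absolute constant $C_0$ such that the total variation distance between $\mathcal C(g)$ and $\mathcal C(1)$ is at most $1/10$ if $N\le1/30$, or if
$$A\ge C_0\ell\quad\text{and}\quad N\le\tfrac1{16}D\log A. \tag{8}$$

Under $\mathcal C(1)$ the $Z_i$ are uniform and independent of the $X_i$. The likelihood ratio is $\Lambda=E_v\prod_ig(Z_i-X_i'v)$. Let $v_1,v_2$ be independent copies of $v$, and let $g_j$ be the Fourier coefficients of $g$. Integrating over $Z_i$ and then over $X_i$ gives
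$$E\Lambda^2=E\Big(1+\sum_{j\ne0}|g_j|^2e^{-2\pi^2j^2|v_1-v_2|^2}\Big)^n .$$
Here $\sum_{j\ne0}|g_j|^2=a^2/(2m)$, and only $|j|>m$ contribute. Also $|v_1-v_2|^2=2tW/9$, where $W\sim\chi^2_d/d$. Thus
$$E\Lambda^2-1\le E\big[\exp(Ne^{-AW})-1\big].$$
The distance is at most $\frac12(E\Lambda^2-1)^{1/2}$, so it suffices to bound the right side by $0.04$. This is immediate if $N\le1/30$.

Under (8), use $D\le d$ and the Chernoff bound
$$P(W\le x)\le(ex)^{d/2}. \tag{9}$$
Split the expectation into three parts.

- The part $W\le A^{-1/2}$ contributes at most $A^{d/16}(eA^{-1/2})^{d/2}=(e^{1/2}A^{-3/16})^d$.
- On $A^{-1/2}<W\le e^{-10}$ we have $Ne^{-AW}\le d(\log A)e^{-\sqrt A}\le d$. This part contributes at most $e^de^{-9d/2}\le e^{-7/2}<0.031$.
- On $W>e^{-10}$ we have $Ne^{-AW}\le(\log A)\exp(A/C_0-e^{-10}A)$, because $D\le e^\ell\le e^{A/C_0}$.

The first and third contributions tend to zero uniformly as $C_0\to\infty$. This proves P6.

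**P7.** Let $1\le k<d$ and $m\ge50(k/t)^{1/2}$, with $m$ polynomially bounded in $n$. Take $\psi=\psi_2$ in (7). A randomized polynomial time map sends $n$ pairs from $\mathrm{CLWE}_k$ to within total variation $0.01$ of $\mathcal C(1)$ under the null hypothesis, and of $\mathcal C(g)$ under the alternative.

Draw $R$ distributed as the length of an $N(0,\tau^2I_d)$ vector. By (9) and $d\ge2$, the event $m^2R^2<k$ has probability at most $9e/2500<0.01$. On this event the output is arbitrary. Otherwise proceed in three steps.

First append $d-k$ independent standard normal coordinates to each $x_i$, and add $(m^2R^2-k)^{1/2}x_{i,k+1}$ to $z_i$, modulo 1. Apply one uniformly distributed orthogonal matrix to all the extended vectors, and call the results $X_i$. Under the alternative we now have $z_i=mX_i'v+\eta_i\pmod 1$. Here $v$ has length $R$ and uniform direction, and is independent of the standard normal $X_i$.

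Next represent $z_i$ in $[0,1)$ and put $Z_i=\xi_*+(z_i+J_i)/m\pmod 1$, with independent $J_i$ uniform on $\{0,\dots,m-1\}$. Under the alternative, given $v$ and the $X_i$, the variables $Z_i-X_i'v\pmod 1$ are independent with density $\vartheta(m(x-\xi_*))$.

Lastly replace each $Z_i$, independently with probability $1-a$, by a fresh uniform variable. This changes the density to $g$. Under the null hypothesis, every step leaves the responses uniform and independent of the regressors.

**Proof of Theorem 1.** *Upper bound for $T_1$.* Take
$$h=C_1\big(n^{-1/(2s+1)}+(t/\ell)^{1/2}\big),\qquad C_1\ge1,$$
which tends to zero. By P1, if $C_1$ is large, then with probability at least $0.9$,
$$\lambda\le\ell/4,\qquad \kappa\ll\ell\,d^{-1/2}\ll1,\qquad \kappa h^2\ll n^{-1/2}.$$
Since $nt^{s+1/2}\ge D$ and $e^\ell=e+D\le e+d$, we have
$$nh^{2s+1}\ge\max(1,D\ell^{-s-1/2})\gg e^{\ell/2},\qquad nh^2\ge d/\ell\gg e^{\ell/2}.$$
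All moments of $K$ of positive order vanish, so $\|K_h*f-f\|\ll h^s$ and $\|K_h*F-F\|\ll h^{s+1}$. On the above event P2 therefore yields
$$\|\hat F-F\|=O_p(h^{\max(s,1)}),\qquad \hat f(x)-f(x)=O_p(h^s).$$
The moment condition bounds $\xi_p$, so the grid contains a point within $1/n$ of it. By (2), $\hat\xi-\xi_p=O_p(h^{\max(s,1)})$, and hence $f(\hat\xi)-f(\xi_p)=O_p(h^s)$. As $\hat\xi$ is independent of the third block, we may put $x=\hat\xi$. Thus $T_1$ has accuracy $\ll h^s$.

*Upper bound for $T_2$.* Let $s<1/2$. Then $n^{-1/(2s+1)}\le n^{-1/2}$, so $T_1$ attains (4) unless $w_0=\gamma^{1/(2s+1)}$ is smaller than $(t/\ell)^{1/2}$. In that remaining case $w\to0$.

The function $f-f_{2\tilde\delta}$ is Hölder of order $s$ with constant $2M$. Comparing it with its averages over intervals of length $w_0$, we find on the event of P3 that
$$\|f-f_{2\tilde\delta}\|\ll w_0^s+(\gamma/w_0)^{1/2}+\gamma/w_0\ll w_0^s .$$
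By P4, $\theta(f_{\tilde\delta})-\theta(f)\ll w_0^s$. This is trivial if $\tilde\delta=0$.

Given the first block, the residuals defining $G$ are a sample from $f_{\tilde\delta}$. This density has the same Hölder bound as $f$ and is bounded below at its $p$th quantile. So $q=(F_{\tilde\delta}^{-1})'$ is Hölder of order $s$, with bounded constant, on a fixed neighbourhood of $p$. By the mean value theorem,
$$T_2=q(\bar U)\,(U''-U')/w,\qquad U'\le\bar U\le U'',$$
where $U',U''$ are the quantiles of orders $p$ and $p+w$ of a uniform sample. Their beta moments give $\bar U-p=O_p(w)$ and $(U''-U')/w=1+O_p((nw)^{-1/2})$. Since $nw^{2s+1}\gg1$, we obtain $T_2-\theta(f_{\tilde\delta})=O_p(w^s)$. Thus $T_2$ has accuracy $\ll w^s$, as (4) requires.

*Lower bounds.* Suppose two mixtures of laws from model (1), each with a single error density, are at total variation distance less than $1/2$. Then no estimator has accuracy less than half the distance between the two targets. Take $a=m^{-s}$, so that $N=nm^{-2s-1}$. The Lemma and P5(ii) then give
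$$\rho_s(n,d)\gg m^{-s}$$
whenever $m$ is large and P6 applies. We make three choices of $m$, with $C$ a large constant.

1. The choice $m=\lceil(30n)^{1/(2s+1)}\rceil$ gives $N\le1/30$.

2. For $s\ge1/2$ take $m=\lceil C(\ell/t)^{1/2}\rceil$. Then $A\ge C^2\ell$ and $N\le nt^{s+1/2}=D$, so (8) holds. Together with the first choice, this proves (3).

3. For $s<1/2$ take $m=\lceil C\max\{(\ell/t)^{1/2},\gamma^{-1/(2s+1)}\}\rceil$. Now $D=d$, $A\ge C^2\ell$ and $N\le C^{-1}d\log(1/t)$. Also $A\ge C^2t\gamma^{-2/(2s+1)}$, and $2/(2s+1)>1$. So for large $C$ we have $\log A\ge c'\log(1/t)$, where $c'>0$ depends only on $s$. Hence (8) holds for large $C$, and we obtain the second term of (4).

For the first term of (4), take $\beta=0$. Fix a compactly supported density $f$, Hölder of order $s$, with $f(\xi_p+x)=1+|x|^s$ for small $|x|$. Fix a smooth compactly supported $\chi$ that vanishes near $\xi_p$ and satisfies $\int\chi f=0$ and $\int_{-\infty}^{\xi_p}\chi f=-1$. Put $\eta=c'n^{-1/2}$ with $c'$ small. Both $f$ and $f(1+\eta\chi)$ lie in $\mathcal F_s$, since $M\ge M_0$. Their chi-square divergence is $O(\eta^2)$, so the two samples are within total variation $1/10$. Their $p$th quantiles differ by $\asymp\eta$, so their values of $\theta$ differ by $\asymp n^{-s/2}$. ∎

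**Proof of Theorem 2.** Take $h=t^{1/2}$. By P1, $\lambda=O_p(1)$ and $\kappa=O_p(d^{-1/2})$. So P2 with $s=0$ gives $\|\hat F-K_h*F\|=O_p(n^{-1/2})$.

Let $\tilde G$ be the distribution function of $P_{\tilde\beta}$, and put
$$\tilde F=\hat F+\tilde G-K_h*\tilde G .$$
With $U=\tilde G-F$, we have
$$\tilde F(x)-F(x)=(\hat F-K_h*F)(x)+\int K_h(y)\big(U(x)-U(x-y)\big)\,dy .$$
On the event of P3, the first identity in (6) gives $F(I)-F_{\tilde\delta}(I)\ll\Delta(I)$. Hence $U(x)-U(x-y)\ll(\gamma|y|)^{1/2}+\gamma$. The integral is therefore
$$\ll(\gamma h)^{1/2}+\gamma\ll t^{3/4}(\log n)^{1/2}.$$
This proves the upper bound. The assertion about $G_2$ follows from P1 and $\|F_\delta-F\|\le M\delta$.

For the lower bound take $a=t^{1/4}$ and $m=\lceil C(t^{-1}\log n)^{1/2}\rceil$. Then $N\le d=D$ and $A\ge C^2\log n$, so (8) holds for large $C$. The Lemma and P5(i) give $\rho^*\gg a/m\gg t^{3/4}(\log n)^{-1/2}$. The term $n^{-1/2}$ comes from two normal error laws whose means differ by a small multiple of $n^{-1/2}$. ∎

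**Proof of Theorem 3.** Take $m=\lceil C(k/t)^{1/2}\rceil$, with $C\ge50$ large enough for P5(ii). Take $a=m^{-s}$ for an estimator of $\theta$, and $a=1$ for an estimator of $F$. Apply the map of P7 and then that of the Lemma. Up to total variation $0.01+o(1)$, the result is a sample from (1) with an independent random $\beta$. Its error density is $f_*$ under the null hypothesis and $f_*g$ under the alternative.

Given an estimator $T$ of $\theta$, reject when $|T-\theta(f_*)|>c_2a/2$. Given an estimator of $F$, reject when its increment over $(\xi_*,\xi_*+c_1/m]$ differs from the mass under $f_*$ by more than $c_2/(2m)$. If $c$ is small, P5 shows that each error probability is at most $0.26+o(1)$. So the rejection probabilities differ by more than $1/3$. ∎

**Proof of the Corollary.** The positive statements follow from Theorems 1 and 2, since $s/(2s+1)>s/2$ and $\ell\asymp\log n$ for fixed $\alpha$.

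For (a), take $n=k^B$ with an integer $B>\max(1/\alpha,1/\epsilon)$. For large $k$ we have $k<d$, and the supposed accuracy meets the requirement of Theorem 3. The resulting algorithm runs in time polynomial in $k$, contradicting (A).

For (b), let the estimator and the reduction together run in time at most $n^B$. Take $n=2^{\lfloor k/B'\rfloor}$ with an integer $B'>B/c_0$. Then $k$ is of order $\log n$. An accuracy $o((t/\log n)^{s/2})$ meets the requirement of Theorem 3 for all large $k$, contradicting (B). ∎

It remains to pass from the circle to the line.

**Lemma.** *There is a randomized polynomial time map, not depending on* $g$, *with the following property. It sends* $\mathcal C(g)$ *to within total variation* $e^{-n/2}+1/n$ *of model* (1) *with* $\Sigma=I_d$, *error density* $f_*g$, *and* $\beta\sim N(0,n^2I_d)$ *independent of the regressors and errors.*

**Proof.** Let $X$ be the $n\times d$ design matrix. Its largest singular value has mean at most $\sqrt n+\sqrt d$. By Gaussian concentration, it exceeds $3\sqrt n=1/\tau$ with probability at most $e^{-n/2}$. On that event the output is arbitrary. Otherwise draw, independently given the data,
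$$u\sim N(0,\,I_n-\tau^2XX'),\qquad b\sim N(0,n^2I_d).$$
Let $y_i$ be the unique point of $Z_i+\mathbb Z$ in $[u_i-\frac12,u_i+\frac12)$. Output $X$ and $Y=y+Xb$.

Condition on $X$. The vector $\varepsilon^0=u-Xv$ is $N(0,I_n)$ and is independent of $(e_1,\dots,e_n)$. Put $\varepsilon=y-Xv$. Then $\varepsilon_i$ is the unique point of $e_i+\mathbb Z$ in $[\varepsilon^0_i-\frac12,\varepsilon^0_i+\frac12)$. So the $\varepsilon_i$ are independent, with common density
$$g(x)\,P\big(|\varepsilon_i^0-x|\le\tfrac12\big)=g(x)f_*(x),$$
which does not depend on $X$.

Finally, $Y=X(v+b)+\varepsilon$. Given $(X,\varepsilon,v)$, the coefficient $v+b$ has law $N(v,n^2I_d)$. This is within total variation $|v|/n$ of $N(0,n^2I_d)$, and $E|v|\le1$. ∎
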